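# The Trial Complexity of Subgraph Detection with Random Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random node colors let message-passing neural networks (MPNNs) detect any fixed tree with a palette and a number of trials that do not grow with the input, as Nerem et al. recently showed. We determine how far this result extends. It holds for forests and for no other graphs: if $H$ contains a cycle, then with any fixed palette every MPNN needs $\Omega(n)$ trials to detect $H$ in $n$-vertex graphs, whatever its depth, width, or aggregation. Beyond this threshold, the cost depends on the largest number $\nu(H)$ of vertex-disjoint cycles in $H$. We prove that $\Omega(n^{\nu(H)})$ trials are necessary for every connected core $H$. We also prove that, for every $H$ and $\varepsilon>0$, some fixed palette allows detection from $n^{\nu(H)+\varepsilon}$ trials of random-color Weisfeiler–Leman. In particular, the optimal exponent for the $k$-clique is $\lfloor k/3\rfloor$.

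## 1 Introduction

An MPNN with identical initial features sees no more than the Weisfeiler–Leman (WL) algorithm [1, 2], so it cannot decide whether a graph contains a triangle. Random features remove this obstacle once they are precise enough to identify vertices [3, 4]. The required precision, however, increases with the graph.

Nerem et al. [5] study what remains possible at fixed precision. Each vertex draws one of $q$ colors, and the model is evaluated in $s$ independent trials. Their results describe two extremes. Color coding [6] detects every fixed tree with $q$ and $s$ independent of the graph size $n$. In contrast, certain pairs built from parity gadgets require $\exp(\Omega(n/q^{10}))$ trials. They ask which other algorithms can run with size-independent numbers of colors and trials.

We answer this question for subgraph detection. We then ask how many trials are needed when a constant number is not enough.

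**Our work.** Our lower bounds hide one copy of a graph among many of its covers. Each cover occasionally receives a coloring under which WL mistakes it for several copies of the graph. The fluctuation in the number of these false copies conceals the true one. A parity construction then multiplies this effect over vertex-disjoint cycles.

Our upper bound shows that, for cliques and other connected cores, no input is substantially harder. A random coloring decomposes any graph into an observable part and a residual graph of small degree. Only the pieces of $H$ that contain cycles must then be estimated, and each costs a factor of about $n$ in variance.

**Contributions.**

1. *Limits of size-uniform detection.* Every graph with a cycle requires $\Omega(n)$ trials, even on inputs of bounded degree (Theorem 1). Hence exactly the forests can be detected size-uniformly (Corollary 2).
2. *Higher lower bounds.* Every connected core $H$ requires $\Omega(n^{\nu(H)})$ trials (Theorem 3).
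3. *A matching detector.* With a fixed palette, $n^{\nu(H)+\varepsilon}$ trials suffice on all inputs (Theorem 4). This gives the exact exponent for connected cores and for connected graphs without two disjoint cycles (Corollary 5).

**Related work.** The closest work is [5], whose testing model we adopt. For deterministic models, subgraph counting and detection are studied in [7, 8], and the WL dimension needed for counting is governed by treewidth [9]. Sato et al. [4] recognize local substructures of bounded-degree graphs with random features. Kanatsoulis and Ribeiro [10] count cycles and small cliques in expectation. To our knowledge, no trial lower bound growing with $n$ was known for detecting any fixed subgraph.

We build on several existing ideas. The invariance of message passing under covers goes back to Angluin [11]. Amplifying indistinguishability through parity follows [12] and [5]. Our residual graph is the disparity graph of Anastos et al. [13] with a different density threshold. Our local estimators use random signs, as in trace estimation [14] and subgraph sketching [15]. Our pruning step resembles sunflower reduction [16], and it enforces degree conditions of the kind used by Kim and Vu [17].

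## 2 Formal Framework

Graphs are finite and simple, and they have no input attributes unless stated otherwise. We write $H\subseteq G$ if $G$ has a subgraph, not necessarily induced, that is isomorphic to $H$.

### 2.1 Random-color WL

For a coloring $\chi\colon V(G)\to[q]$, set
$$\pi_0(v)=\chi(v),\qquad \pi_{t+1}(v)=\bigl(\pi_t(v),\{\!\{\pi_t(u):u\sim v\}\!\}\bigr).$$
The sequence $(\pi_t(v))_{t\ge0}$ is the *type* of $v$. The *observation* $\Pi(G,\chi)$ is the multiset of all types. A *trial* draws $\chi$ uniformly at random and returns this observation.

The observation determines the graph-level output of every MPNN on the colored graph [1, 2]. Lower bounds for tests based on observations therefore hold for all MPNNs and all ways of combining their outputs across trials.

### 2.2 Colors, trials, and detection

**Definition 1 (Trial complexity).** Let $s_H(n,q)$ be the least $s\ge1$ for which some test, given $s$ independent $q$-color trials, decides whether $H\subseteq G$ with error probability at most $1/3$ on every $n$-vertex graph $G$. If there is no such $s$, set $s_H(n,q)=\infty$. The *trial exponent* of $H$ is
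$$\theta(H)=\inf_{q}\ \limsup_{n\to\infty}\frac{\log s_H(n,q)}{\log n}.$$

We write $\nu(H)$ for the maximum number of vertex-disjoint cycles in $H$. A graph is a *core* if every homomorphism from it to itself is an automorphism. Cliques, odd cycles, and the Petersen graph are examples. Every $H$ admits a homomorphism onto a subgraph $\operatorname{core}(H)$ that is a core, and this subgraph is unique up to isomorphism [18].

As in [5], an MPNN is *uniformly $L$-Lipschitz* if, on every graph, changing each initial feature by at most $\eta$ changes the output by at most $L\eta$. A class of MPNNs *size-uniformly approximates* an invariant if, for each accuracy, the expected output of a single member achieves that accuracy on all graphs.

## 3 Trial Lower Bounds

We first show that one cycle rules out size-independent resources. We then show that the costs of disjoint cycles multiply. The proofs are in Appendix A.

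### 3.1 From trees to cycles

**Theorem 1 (Linear trial requirement).** Let $H$ contain a cycle. There are constants $c,C>0$ such that, for all $q\ge1$ and $n\ge C$,
$$s_H(n,q)\ge c\,n/q^{C}.$$
The bound holds already for distinguishing two graphs whose maximum degree is that of $H$.

Consider the triangle. A hexagon whose coloring has period three looks like two triangles. Hexagons alone do not hide a true triangle, because it changes the parity of the type counts. We therefore also use 9-cycles, which can look like three triangles. The hard pair is
$$C_3+(m+1)C_6+mC_9\qquad\text{and}\qquad mC_6+(m+1)C_9,$$
where $+$ denotes disjoint union. The true triangle and one matching hexagon together imitate a periodically colored 9-cycle. This shifts by one a few counts whose standard deviations have order $\sqrt m$.

**Corollary 2 (Only forests are size-uniformly detectable).** The following are equivalent.

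1. $H$ is a forest.
2. For some $q$, the numbers $s_H(n,q)$ are bounded in $n$.
3. The invariant $\mathbf 1\{H\subseteq G\}$ is size-uniformly approximable by uniformly Lipschitz MPNNs whose features are uniform on a finite palette or on a cube $[0,1]^d$.

### 3.2 Disjoint cycles

**Theorem 3 (Polynomial trial requirement).** Let $H$ be a connected graph with $k$ vertices. There are constants $c,C>0$ such that, for all $q\ge1$ and $n\ge C$,
$$s_H(n,q)\ge c\,n^{\nu(\operatorname{core}(H))}/q^{2k^2}.$$
If $H$ is a core, then $s_H(n,q)\ge c\,n^{\nu(H)}/q^{2k}$.

For a core, we replace each of its $\nu$ disjoint cycles by a block that either hides a true copy of that cycle or does not. This gives $2^\nu$ graphs, exactly one of which contains $H$. We group them by the parity of the number of true copies and take the disjoint union of each group. Telling the two unions apart requires a correlation among all $\nu$ noisy blocks.

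The same exponents persist for palettes of size $n^{o(1)}$. At the other extreme, detecting a triangle from a constant number of trials requires $\Omega(n^{1/6})$ colors.

## 4 A Matching Detector

We now show that the exponent $\nu(H)$ is attainable on arbitrary inputs, including dense ones.

**Theorem 4 (Subgraph detection).** For every graph $H$ and every $\varepsilon>0$, there is a palette size $q$ such that
$$s_H(n,q)\le \lceil n^{\nu(H)+\varepsilon}\rceil$$
for all sufficiently large $n$. The test averages one real statistic over the trials and compares the result with a threshold.

The construction has three steps.

1. Vertices of equal type have nearly equal neighborhoods with high probability. The unobserved structure is therefore confined to a graph of degree $O(n^{\delta})$, where $\delta\to0$ as $q$ grows.
2. Each assignment of types to the vertices of $H$ splits $H$ into parts. Acyclic parts can always be embedded. At most $\nu(H)$ parts remain, and each can be counted with noise about $\sqrt n$.
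3. A part with many true copies could amplify the noise of the others. We use additional random bits in the same trial to certify such parts and remove them from the count.

The full proof is in Appendix B. Combining the three theorems gives our main conclusion.

**Corollary 5 (Trial exponent).** If $H$ is connected and contains a cycle, then
$$\max\{1,\nu(\operatorname{core}(H))\}\le\theta(H)\le\nu(H).$$
In particular, $\theta(H)=\nu(H)$ if $H$ is a core or if $\nu(H)=1$.

| Subgraph | Trial exponent |
|---|---|
| Forests | $0$ |
| Cycles, $K_4$, $K_5$, $K_{3,3}$ | $1$ |
| $K_6$, Petersen graph | $2$ |
| $K_k$ | $\lfloor k/3\rfloor$ |

The detector uses neighborhood sums, and the max aggregation used for trees in [5] cannot replace them. To see this, color $K_n$ and $K_{n/2,n/2}$ identically. Except with probability at most $2q(1-1/q)^{n/2}$, both halves contain every color. Max aggregation then produces the same vertex states in both graphs. Such networks thus need exponentially many trials for every non-bipartite $H$.

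## 5 Conclusions

Forests are the exact limit of subgraph detection with size-independent colors and trials. Every other fixed subgraph has polynomial trial complexity, and for connected cores the exponent is the cycle packing number. This ordering differs from the one given by treewidth: $K_5$ has the same exponent as a triangle.

Two questions remain. First, our bounds need not meet when $H$ has two disjoint cycles and is not a connected core. Second, our detector uses complete WL types and post-processing that depends on $n$. We have not shown that networks of bounded depth attain the same exponent.

## A Indistinguishability Using Covers

### A.1 Hellinger distance and parity

For distributions on a finite set, let $\mathsf h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. We use four standard facts:

- $\mathsf h$ is a metric.
- Applying a common function to both samples does not increase $\mathsf h$.
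- $\mathsf h^2$ is subadditive over product distributions.
- $\operatorname{TV}\le\sqrt2\,\mathsf h$.

Suppose that $G^+$ and $G^-$ have $n$ vertices, that only $G^+$ contains $H$, and that their observations have laws $P^+$ and $P^-$. A successful $s$-trial test forces total variation at least $1/3$ between the $s$-fold products. Hence
$$s_H(n,q)\ge\frac1{18\,\mathsf h^2(P^+,P^-)}.\tag{1}$$
Adding equally many isolated vertices to both graphs does not increase $\mathsf h$. We use this to reach every sufficiently large $n$.

**Lemma 6 (Parity multiplies distances).** Let $R_i^0,R_i^1$ be distributions for $i\in[r]$, where $r\ge1$. For $c\in\{0,1\}$, let $S^c$ be the uniform mixture of $\bigotimes_iR_i^{\beta_i}$ over all $\beta\in\{0,1\}^r$ of parity $c$. Then
$$\mathsf h^2(S^0,S^1)\le\prod_{i=1}^r2\,\mathsf h^2(R_i^0,R_i^1).$$

*Proof.* Put $\lambda(P,Q)=\frac12\sum(P-Q)^2/(P+Q)$, with $0/0=0$. Since $P+Q\le(\sqrt P+\sqrt Q)^2\le2(P+Q)$, we have $\mathsf h^2\le\lambda\le2\mathsf h^2$.

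Write $R_i^b=\mu_i+(-1)^b\eta_i$, so that $\lambda(R_i^0,R_i^1)=\sum\eta_i^2/\mu_i$. The average of $\prod_{i\in I}(-1)^{\beta_i}$ over a parity class vanishes unless $I=\varnothing$ or $I=[r]$. Therefore
$$S^c=\bigotimes_i\mu_i+(-1)^c\bigotimes_i\eta_i.$$
It follows that $\lambda(S^0,S^1)=\prod_i\lambda(R_i^0,R_i^1)$. ∎

### A.2 Hiding one copy

An *$a$-fold cover* of $X$ is a graph $X_a$ with an $a$-to-one map $f\colon V(X_a)\to V(X)$ that sends the neighborhood of each $v$ bijectively onto that of $f(v)$. Its *labeled observation* is the WL observation with initial colors $(\chi(v),f(v))$. This determines the ordinary observation.

A coloring is *pulled back* if it equals $\psi\circ f$ for a coloring $\psi$ of $X$. By induction on the rounds, $v$ and $f(v)$ then have the same type. The labeled observation of $X_a$ consists in this case of $a$ copies of that of $(X,\psi)$.

**Lemma 7 (Hidden copy).** Let $X$ have $\ell$ vertices, and let $X_a,X_{a+1}$ be covers of degrees $a$ and $a+1$. Define two graphs of equal order by
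$$L^0=mX_a+(m+1)X_{a+1},\qquad L^1=X+(m+1)X_a+mX_{a+1}.$$
The laws $P^0,P^1$ of their labeled $q$-color observations satisfy $\mathsf h^2(P^0,P^1)\le2q^{a\ell}/m$.

*Proof.* Take $m+1$ independent uniform samples from a finite set, and let $S$ be a subset of density $p$. Replace a uniformly chosen sample by a uniform element of $S$. The likelihood ratio of the new law to the old is
$$\rho=\frac{\#\{\text{samples in }S\}}{(m+1)p}.$$
The squared Hellinger distance between these laws is at most $\frac12\mathbb E(\rho-1)^2\le1/(2mp)$.

In $L^0$, apply this operation to the colorings of the $m+1$ copies of $X_{a+1}$. Let $S$ consist of all pulled-back colorings, so that $p=q^{\ell}/q^{(a+1)\ell}=q^{-a\ell}$.

In $L^1$, condition on the coloring $\psi$ of $X$ and apply the operation to the $m+1$ copies of $X_a$, with $S=\{\psi\circ f\}$. Again $p=q^{-a\ell}$.

The two modified observations have the same law $P^*$. Each consists of $a+1$ copies of the observation of a uniformly colored $X$, together with an independent observation of $mX_a+mX_{a+1}$. Thus $\mathsf h^2(P^b,P^*)\le q^{a\ell}/(2m)$ for both $b$, and the triangle inequality finishes the proof. ∎

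*Proof of Theorem 1.* Orient the edges of $H$ and number them $0,\dots,|E(H)|-1$. For $a\ge2^{|E(H)|}$, define an $a$-fold cover $H_a$ on $V(H)\times\mathbb Z_a$. If edge $i$ runs from $u$ to $v$, join $(u,z)$ to $(v,z+2^i)$ for every $z$.

Let $g$ be the girth of $H$. A cycle of length at most $g$ in $H_a$ projects to a closed non-backtracking walk of the same length, which must be a $g$-cycle. Along it, the second coordinate changes by a signed sum of distinct powers of two. This sum is nonzero and smaller than $a$ in absolute value, so the cycle cannot close. Hence $H_a$ has girth greater than $g$.

Apply Lemma 7 with $X=H$ and $a=2^{|E(H)|}$. Then $L^1$ contains $H$, while $L^0$ has no $g$-cycle. Taking $m=\Theta(n)$ in (1) proves the theorem. ∎

### A.3 The graph pair family

Let $H$ be a connected core with vertex-disjoint cycles $Z_1,\dots,Z_\nu$ of lengths $\ell_1,\dots,\ell_\nu$, where $\nu=\nu(H)\ge1$. The cycles of lengths $2\ell_i$ and $3\ell_i$ cover $Z_i$. By Lemma 7, the *blocks*
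$$L_i^0=mC_{2\ell_i}+(m+1)C_{3\ell_i},\qquad L_i^1=C_{\ell_i}+(m+1)C_{2\ell_i}+mC_{3\ell_i}$$
have labeled observation laws satisfying
$$\mathsf h^2(P_i^0,P_i^1)\le2q^{2\ell_i}/m.\tag{2}$$

For $z\in\{0,1\}^\nu$, construct $G_z$ as follows. Take the blocks $L_i^{z_i}$, together with a one-vertex block for each vertex of $H$ outside the chosen cycles. Every vertex $v$ now has a label $f(v)\in V(H)$. For each edge $ab$ of $H$ that lies on no $Z_i$, join all vertices labeled $a$ to all vertices labeled $b$.

**Lemma 8.**

1. The graph $G_{(1,\dots,1)}$ contains $H$. For every other $z$, there is no homomorphism from $H$ to $G_z$.
2. The observation of $G_z$ is a function of the labeled observations of its blocks, taken in isolation. This function does not depend on $z$.

*Proof.* (1) For $z=(1,\dots,1)$, the short cycles and the one-vertex blocks form a copy of $H$. Conversely, let $\phi\colon H\to G_z$ be a homomorphism. The labeling $f$ is also a homomorphism, so $f\circ\phi$ is an automorphism of $H$. After composing $\phi$ with its inverse, we may assume that $f\circ\phi$ is the identity. Then $\phi(Z_i)$ is an $\ell_i$-cycle of $L_i^{z_i}$, which forces $z_i=1$.

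(2) Let $\rho_t(v)$ be the labeled round-$t$ color of $v$ in its isolated block. We show by induction that $\pi_t(v)$ is a fixed function of $\rho_t(v)$ and the block observations. This is clear for $t=0$. The neighbors of $v$ are its block neighbors and certain entire label classes, specified by $f(v)$. The $\rho_t$-colors of the former are listed in $\rho_{t+1}(v)$. Those of the latter are listed in the block observations. Hence these data determine $\pi_{t+1}(v)$. ∎

Let $G^+$ be the disjoint union of the $G_z$ for which $z$ has the parity of $(1,\dots,1)$. Let $G^-$ be the disjoint union of the remaining $G_z$. Both have the same order $\Theta(m)$. The graph $G^+$ contains $H$. Since $H$ is connected, it has no homomorphism to $G^-$.

### A.4 Sample complexity

*Proof of Theorem 3.* The claim is trivial if the core of $H$ is acyclic. Suppose first that $H$ is a core with a cycle, and take $G^+,G^-$ as above.

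Let $\mathcal E\subseteq\mathbb F_2^\nu$ be the subgroup of vectors of even parity. For every $\beta$ of the appropriate parity, the graph $G^+$ or $G^-$ is the disjoint union of $G_{\beta+y}$ over $y\in\mathcal E$. List the labeled observations of the $i$th blocks of these graphs, indexed by $y$. This list has law $R_i^{\beta_i}$, where
$$R_i^b=\bigotimes_{y\in\mathcal E}P_i^{\,b+y_i}.$$
The lists are independent for different $i$. By (2), $\mathsf h^2(R_i^0,R_i^1)\le2^\nu q^{2\ell_i}/m$.

By Lemma 8, the observation of the union is a function of these lists and of the independent colors of the one-vertex blocks. This function does not depend on $\beta$. The law of the observation depends only on the parity of $\beta$, so we may draw $\beta$ uniformly from its parity class. Lemma 6 now gives
$$\mathsf h^2(P^+,P^-)\le\prod_{i=1}^\nu\frac{2^{\nu+1}q^{2\ell_i}}m\le\frac{2^{\nu(\nu+1)}q^{2k}}{m^\nu}.$$
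Taking $m=\Theta(n)$ in (1) proves the bound for cores.

For a general connected $H$, build the pair for $H_0=\operatorname{core}(H)$, which is connected. Replace each vertex by $k$ nonadjacent twins. The enlarged $G^+$ contains $H$, because $H$ maps homomorphically to $H_0$. A copy of $H$ in the enlarged $G^-$ would give a homomorphism from $H_0$ to $G^-$, which is impossible.

Finally, record the colors of the $k$ twins as one color from $[q]^k$. By induction on the rounds, the resulting $q^k$-color observation of the original graph determines the $q$-color observation of the enlarged graph. The bound for $H_0$ therefore applies with $q^k$ in place of $q$. ∎

### A.5 Size-uniform detection

*Proof of Corollary 2.* Suppose that $H$ is a forest on $k$ vertices. We use a simple form of color coding [5, 6]. Color $G$ with the palette $V(H)$. A homomorphism that sends each $a\in V(H)$ to a vertex of color $a$ is injective.

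Root each component of $H$. The subtree at $a$ can be mapped with its root at $v$ exactly when $v$ has color $a$ and each child subtree can be mapped at some neighbor of $v$. Max aggregation and ReLU updates evaluate this recursion. A max readout followed by a conjunction over components completes the test.

This test has no false positives and finds a fixed copy with probability at least $k^{-k}$. Running $r$ independent colorings in parallel, with $k^r$ colors in total, reduces the error to $(1-k^{-k})^r$. The network is uniformly Lipschitz because maxima are nonexpansive. This proves statements 2 and 3.

Now suppose that $H$ contains a cycle. Theorem 1 rules out statement 2. Assume that a uniformly $L$-Lipschitz MPNN approximates $\mathbf 1\{H\subseteq G\}$ within $1/8$. If its features are continuous, round them to a fine uniform grid, as in [5], changing each output by at most $1/8$. The expected outputs on each pair from Theorem 1 then differ by at least $1/2$.

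On a fixed graph, all outputs lie in an interval of length $LD$, where $D$ is the diameter of the feature space. If the two output laws have total variation less than one, their intervals meet. Their means then differ by at most $2LD\cdot\operatorname{TV}$. By Lemma 7 this tends to zero as $m\to\infty$, a contradiction. ∎

## B Subgraph Detection on Arbitrary Graphs

We prove Theorem 4. Forests were treated in Appendix A.5, so let $H$ have $k$ vertices, edge set $E$, and $\nu=\nu(H)\ge1$. We may assume $\varepsilon\le1$. Throughout, $n$ is sufficiently large, and implicit constants depend only on $H$ and $\varepsilon$.

### B.1 Parameters and colors

Set
$$\delta=\frac{\varepsilon}{8\nu(k+1+|E|)},\qquad \Delta=k^2n^\delta,\qquad \kappa=3k^2\Delta^{k+1},$$
$$\Lambda=\kappa^2(2\Delta)^{2|E|},\qquad \tau=\Lambda\sqrt n.$$
Then $\Lambda=\Theta(n^{\varepsilon/(4\nu)})$ and $\tau^{2\nu}=\Theta(n^{\nu+\varepsilon/2})$. Fix an integer $q_0\ge4k^2$ with $\delta(q_0-1)/2\ge\nu+4$.

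A color consists of a *base color* $\chi(v)\in[q_0]$ and several independent *batches* of signs. One batch gives every vertex $v$ a uniform sign $x_v^e\in\{\pm1\}$ for each $e\in E$. The number of batches will depend only on $H$. The full color is therefore uniform on a palette of size independent of $n$.

### B.2 A residual graph of small degree

A *cell* is a class of vertices with the same type under the base coloring. For distinct cells $C,D$, there is a density $p_{CD}=p_{DC}$ such that every vertex of $C$ has exactly $p_{CD}|D|$ neighbors in $D$. The full observation determines the cells, their sizes, and these densities.

Call a pair of distinct cells *dense* if $p_{CD}>1-k^{-2}$, and *sparse* otherwise. The *residual graph* $\Gamma$ consists of the edges of $G$ in sparse pairs and the non-edges of $G$ in dense pairs. It has no edges inside cells. Writing $A$ and $\Gamma$ for the adjacency matrices, we have
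$$A=\Gamma\ \text{ on sparse pairs},\qquad A=1-\Gamma\ \text{ on dense pairs}.\tag{3}$$

**Lemma 9 (Residual degree).** With probability $1-O(n^{-\nu-2})$, the maximum degree of $\Gamma$ is at most $\Delta$.

*Proof.* Suppose that $|N(u)\triangle N(v)|>n^\delta$. By symmetry, assume that $U=N(u)\setminus N(v)$ has more than $n^\delta/2$ vertices. Condition on all base colors outside $U$. For $u$ and $v$ to share a cell, the vector of color counts on $U$ must take one prescribed value. By Stirling's formula, this has probability
$$O\bigl(|U|^{-(q_0-1)/2}\bigr)=O(n^{-\nu-4}).$$
A union bound shows that, with the claimed probability, $|N(u)\triangle N(v)|\le n^\delta$ whenever $u,v$ share a cell.

On this event, choose $u,v$ independently and uniformly from a cell $C$. A vertex of another cell $D$ lies in $N(u)\triangle N(v)$ with probability $2p_{CD}(1-p_{CD})$. Hence
$$\sum_{D\ne C}2p_{CD}(1-p_{CD})|D|\le n^\delta.$$
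The density of $\Gamma$ between $C$ and $D$ is $p_{CD}$ for a sparse pair and $1-p_{CD}$ for a dense pair. In both cases it is at most $k^2p_{CD}(1-p_{CD})$. Summing over $D$ proves the lemma. ∎

Until the final step, we fix a base coloring with this degree bound. For every tree $T$ on at most $k$ vertices, we then have two counting bounds.

- **(C1)** There are at most $n\Delta^{k-1}\le n\kappa$ homomorphisms from $T$ to $\Gamma$.
- **(C2)** At most $\kappa$ of them come within $\Gamma$-distance two of a given set of at most $k$ vertices.

For (C2), choose a vertex of $T$, one of at most $3k\Delta^2$ images for it, and one of at most $\Delta^{k-1}$ extensions.

### B.3 Removing acyclic parts

A *placement* of $U\subseteq V(H)$ is an injective map $c$ from $U$ to the cells. A *realization* is a homomorphism $\phi\colon H[U]\to G$ with $\phi(a)\in c(a)$ for all $a$. Realizations are injective. Let $\mathcal N(c)$ be their number, with $\mathcal N(c)=1$ for the empty placement.

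A placement $c$ of $V(H)$ is *admissible* if $p_{c(a)c(b)}>0$ for every edge $ab$ of $H$. It classifies the edges of $H$ as sparse or dense. Its *parts* are the vertex sets of the connected components formed by the sparse edges. A part $W$ is *cyclic* if the induced graph $H[W]$ contains a cycle. There are at most $\nu$ cyclic parts.

**Lemma 10 (Acyclic parts extend).** An admissible placement has a realization if and only if its restriction to the union of its cyclic parts has one.

*Proof.* One direction follows by restriction. For the other, add the acyclic parts one at a time. If $W$ is such a part, then $H[W]$ is a tree. Map its root to a uniform vertex of its cell. Map each child to a uniform neighbor, within its own cell, of the image of its parent.

Admissibility makes these choices possible. The bipartite graphs between cells are biregular, so each image is uniform in its cell. Every edge from $W$ to a previously embedded vertex is dense, and hence is missing with probability less than $k^{-2}$. There are fewer than $k^2$ such edges. Some outcome therefore preserves all of them. ∎

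### B.4 Local estimators

A *piece* is a connected subgraph $K$ of $H$, together with a spanning tree $T$ and a choice $M_e\in\{A,\Gamma\}$ for each $e\in E(K)\setminus E(T)$. Fix an orientation of $H$, and write $\phi e$ for the image of an oriented edge $e$. For a placement $\alpha$ of $V(K)$, define
$$t_K(\alpha)=\sum_\phi\ \prod_{e\in E(K)\setminus E(T)}M_e(\phi e),$$
where $\phi$ ranges over the homomorphisms from $T$ to $\Gamma$ with $\phi(a)\in\alpha(a)$ for all $a$.

Given a batch of signs, obtain $\hat t_K(\alpha)$ as follows. Express each factor $M_e$ through $\Gamma$ using (3). In the factor for $e$, replace $\Gamma(u,v)$ by $(\Gamma x^e)_u\,x^e_v$. Expectations and norms below are taken over the batch.

**Lemma 11 (Local estimates).**

1. The estimator $\hat t_K(\alpha)$ is computable from the observation and has mean $t_K(\alpha)$. It is a polynomial of degree at most $2|E(K)|$ in the signs $x^e$ with $e\in E(K)$.
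2. For every choice of signs, $\sum_\alpha|\hat t_K(\alpha)|\le n\Lambda$.
3. For vertex-disjoint pieces $K_1,\dots,K_j$ and fixed coefficients with $|w(\alpha_1,\dots,\alpha_j)|\le1$,
$$\Bigl\|\sum_{\alpha_1,\dots,\alpha_j}w(\alpha_1,\dots,\alpha_j)\prod_{i=1}^j\bigl(\hat t_{K_i}(\alpha_i)-t_{K_i}(\alpha_i)\bigr)\Bigr\|_2\le(n\Lambda)^{j/2}.$$

*Proof.* (1) We have $\mathbb E[(\Gamma x^e)_ux_v^e]=\Gamma(u,v)$, and different edges use independent signs. This gives the mean. Each factor has degree at most two.

After expanding the factors, the estimator is a linear combination of sums
$$\sum_{\phi\colon V(K)\to V(G)}\ \prod_{a\in V(K)}g_a(\phi(a))\prod_{e\in E(T)}\Gamma(\phi e).$$
Each $g_a$ is a pointwise product of a cell indicator and vectors of the form $x^e$ or $\Gamma x^e$. Such a sum is evaluated from the leaves of $T$ to its root by pointwise products, multiplications by $\Gamma$, and a final sum over vertices. By (3), multiplication by $\Gamma$ requires only sums over the neighbors in each cell and sums over entire cells. Thus every intermediate vertex value is determined by the full type of that vertex and the observation. The final sum is determined by the observation.

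(2) Write $\hat t_K(\alpha)=\sum_\phi y_\phi$, where $|y_\phi|\le(2\Delta)^{|E|}$. Each homomorphism $\phi$ belongs to at most one placement, so (C1) gives the claim.

(3) The variable $y_\phi$ depends only on signs within $\Gamma$-distance one of the image of $\phi$. Variables whose images are at distance greater than two are therefore independent. By (C1) and (C2), each piece satisfies
$$\sum_{\phi,\phi'}|\operatorname{Cov}(y_\phi,y_{\phi'})|\le n\kappa^2(2\Delta)^{2|E|}=n\Lambda,$$
where the sum runs over all placements. Disjoint pieces use independent signs. Expanding the square of the sum in statement 3 thus bounds its expectation by a product of $j$ such covariance sums. ∎

### B.5 Pruning

For each admissible placement, list its cyclic parts $W_1,\dots,W_r$ and choose a spanning tree $T_i$ of sparse edges in each, using a fixed rule. Call $(T_1,\dots,T_r)$ its *shape*. The number of possible shapes depends only on $H$. We process each shape that occurs separately, with its own batches.

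Fix a shape. For $I\subseteq[r]$, an *$I$-tuple* is a list $P=(P_i)_{i\in I}$ obtained by restricting one admissible placement of this shape to the parts $W_i$, $i\in I$. We also regard $P$ as a placement of the union of these parts. All edges of $H$ between different parts are dense under $P$.

Take the piece $K_i=H[W_i]$ with spanning tree $T_i$ and $M_e=A$ on its other edges. Since the edges of $T_i$ are sparse, $t_{K_i}(P_i)=\mathcal N(P_i)$.

For a family $\mathcal F$ of $I$-tuples and a $J$-tuple $P$ with $J\subseteq I$, define
$$d_{\mathcal F}(P)=\sum_{Q\in\mathcal F:\ Q|_J=P}\ \prod_{i\in I\setminus J}t_{K_i}(Q_i).$$
Define $\hat d_{\mathcal F}(P)$ by replacing $t$ with $\hat t$. We call $\mathcal F$ *$j$-spread* if
$$d_{\mathcal F}(P)\le\tau^{|I\setminus J|}\qquad\text{for all $J$-tuples $P$ with $J\subseteq I$ and $|I\setminus J|\le j$}.$$
Every family is $0$-spread, and deleting tuples preserves spreadness.

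**Lemma 12 (Estimating degrees).** Suppose that $\mathcal F$ is $(j-1)$-spread and is fixed before the batch is drawn. If $P$ is a $J$-tuple with $|I\setminus J|=j\ge1$, then
$$\|\hat d_{\mathcal F}(P)-d_{\mathcal F}(P)\|_2\le2^j\Lambda^{-1/2}\tau^j.$$

*Proof.* Expanding each $\hat t$ as $t+(\hat t-t)$ gives
$$\hat d_{\mathcal F}(P)-d_{\mathcal F}(P)=\sum_{\varnothing\ne S\subseteq I\setminus J}\ \sum_{R=(R_i)_{i\in S}}d_{\mathcal F}(P\cup R)\prod_{i\in S}\bigl(\hat t_{K_i}(R_i)-t_{K_i}(R_i)\bigr).$$
Here the coefficient is zero if $P\cup R$ is not a tuple. By spreadness, each coefficient is at most $\tau^{j-|S|}$. By Lemma 11(3), the term for $S$ has norm at most
$$\tau^{j-|S|}(n\Lambda)^{|S|/2}=\tau^j\Lambda^{-|S|/2}.$$
Summing over $S$ proves the claim. ∎

We maintain a family $\mathcal F_I$ for every $I\subseteq[r]$. Initially, $\mathcal F_{[r]}$ contains all $[r]$-tuples, and the other families are empty. Process the sets $I$ in order of decreasing size. For each $I$, perform the following stage for $j=1,\dots,|I|$.

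1. Using a fresh batch, compute $\hat d_{\mathcal F_I}(P)$ for every $J$-tuple $P$ with $J\subseteq I$ and $|I\setminus J|=j$.
2. For each $P$ whose estimate exceeds $\tau^j/2$, add $P$ to $\mathcal F_J$ and delete its extensions from $\mathcal F_I$.

This procedure uses only the observation.

**Lemma 13 (Pruned families).** With probability $1-O(n^{-\nu-2})$, the final families have the following properties.

1. Each $\mathcal F_I$ is $|I|$-spread.
2. If some tuple in some family has a realization, then $H\subseteq G$.
3. If an admissible placement of this shape has a realization, then so does some tuple in some family.

*Proof.* Property 3 holds initially. It is preserved because a deleted tuple is replaced by one of its restrictions. Property 2 holds initially by Lemma 10.

Consider stage $(I,j)$. Assume inductively that $\mathcal F_I$ is $(j-1)$-spread and that property 2 holds. We use the hypercontractive inequality [19, Theorem 9.21]: a polynomial $g$ of degree at most $b$ in independent uniform signs satisfies $\|g\|_p\le(p-1)^{b/2}\|g\|_2$ for $p\ge2$.

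Our estimation errors have degree at most $2|E|$. By Lemma 12 and Markov's inequality, a given error exceeds $\tau^j/4$ in absolute value with probability $O(\Lambda^{-p/2})$ for each fixed $p$. There are $O(n^k)$ tuples, and $\Lambda$ grows as a positive power of $n$. For a sufficiently large constant $p$, all errors in this stage are therefore at most $\tau^j/4$, except with probability $O(n^{-\nu-2})$.

Assume this accuracy. Each tested tuple that is not added to a family has degree at most $3\tau^j/4$. Each added tuple loses all its extensions. Thus $\mathcal F_I$ becomes $j$-spread.

It remains to preserve property 2. Let $P$ be added, and suppose that it has a realization $\phi$. Before the deletions, $d_{\mathcal F_I}(P)\ge\tau^j/4$. This degree counts the lists $(\phi_i)_{i\in I\setminus J}$ of separate realizations of the missing parts whose placements extend $P$ to a member of $\mathcal F_I$.

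Fixing one $\phi_i$ leaves at most $\tau^{j-1}$ lists. If $j\ge2$, fixing two leaves at most $\tau^{j-2}$. By (C1) and (C2), we obtain the following bounds.

- At most $j\kappa\tau^{j-1}$ lists have a $\Gamma$-edge between the image of some $\phi_i$ and that of $\phi$.
- At most $j^2n\kappa^2\tau^{j-2}$ lists have a $\Gamma$-edge between the images of two different $\phi_i$.

Both bounds are $o(\tau^j)$, since $\kappa/\tau\to0$ and $n\kappa^2/\tau^2\le1/\Lambda$. Hence some list has no such edge. Edges of $H$ between different parts are dense, so (3) shows that they are all present in $G$. This list and $\phi$ together realize a member of $\mathcal F_I$. By the induction hypothesis, $H\subseteq G$.

Finally, $\mathcal F_I$ receives tuples only from strictly larger index sets, which are processed before $I$. It therefore remains spread after its own stages. A union bound over the $O(1)$ stages completes the proof. ∎

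### B.6 The test statistic

For an $I$-tuple $P$, let $E_I$ be the set of edges of $H$ joining different parts $W_i$, $i\in I$. Each contributes a factor $1-\Gamma$ to $\mathcal N(P)$. Expanding these factors gives
$$\mathcal N(P)=\sum_{B\subseteq E_I}(-1)^{|B|}\prod_{K\in\mathcal K_B}t_K(P|_{V(K)}).\tag{4}$$
Here $\mathcal K_B$ is the set of connected components of the graph formed by the $H[W_i]$, $i\in I$, and the edges of $B$. To make a component into a piece, extend its trees $T_i$ to a spanning tree using edges of $B$. Set $M_e=\Gamma$ on the remaining edges of $B$, and $M_e=A$ on the remaining edges within parts.

Using one last fresh batch, define $\hat{\mathcal N}(P)$ by replacing $t$ with $\hat t$ in (4). The pieces in each product are disjoint, so $\mathbb E\hat{\mathcal N}(P)=\mathcal N(P)$. The statistic of the trial is
$$Y=\sum_{\text{shapes}}\ \sum_{I}\ \sum_{P\in\mathcal F_I}\hat{\mathcal N}(P).$$
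It is computable from the observation, whether or not the degree bound and the pruning succeeded.

**Lemma 14 (Second moment).** If $\Gamma$ has maximum degree at most $\Delta$ and every $\mathcal F_I$ is $|I|$-spread, then $\|Y\|_2=O(\tau^\nu)$ over the last batch.

*Proof.* There are $O(1)$ choices of the shape, $I$, and $B$, so fix them. Let $J\subseteq I$ index the parts incident to an edge of $B$. These parts form a set $\mathcal K'$ of at most $|J|/2$ components. Every other component is one of the pieces $K_i$ with $i\in I\setminus J$. Up to sign, the contribution to $Y$ is
$$\sum_{J\text{-tuples }P}\ \Bigl(\prod_{K\in\mathcal K'}\hat t_K(P|_{V(K)})\Bigr)\,\hat d_{\mathcal F_I}(P).$$

The bracketed products and the estimates $\hat d_{\mathcal F_I}(P)$ use disjoint sets of signs. Condition on the signs in the brackets. By Lemma 11(2), the absolute values of the bracketed products sum to at most $(n\Lambda)^{|J|/2}\le\tau^{|J|}$. By spreadness and Lemma 12,
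$$\|\hat d_{\mathcal F_I}(P)\|_2\le2\tau^{|I\setminus J|}.$$
The triangle inequality bounds the norm of the contribution by $2\tau^{|I|}\le2\tau^\nu$. ∎

*Proof of Theorem 4.* Call a trial *good* if the conclusions of Lemmas 9 and 13 hold for every shape. This event has probability $1-O(n^{-\nu-2})$ and does not depend on the last batch. Put $Y'=Y\cdot\mathbf 1\{\text{good}\}$.

Given all randomness except the last batch, the mean of $Y$ is the sum of $\mathcal N(P)$ over all final families. This is a nonnegative integer. If $G$ does not contain $H$, Lemma 13(2) shows that it is zero on good trials. Hence $\mathbb EY'=0$.

If $G$ contains $H$, fix one copy. Its vertices receive distinct base colors with probability at least $1-k^2/q_0\ge3/4$. They then lie in distinct cells and realize an admissible placement. By Lemma 13(3), the conditional mean is at least one on good trials of this kind. Hence $\mathbb EY'\ge1/2$.

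In both cases, Lemma 14 gives
$$\mathbb E(Y')^2=O(\tau^{2\nu})=O(n^{\nu+\varepsilon/2}).$$
Run $s=\lceil n^{\nu+\varepsilon}\rceil$ trials, and accept when the average of $Y$ exceeds $1/4$. All trials are good with probability $1-O(sn^{-\nu-2})=1-o(1)$. By Chebyshev's inequality, the average of $Y'$ differs from its mean by less than $1/4$ with probability $1-O(n^{-\varepsilon/2})$. The error probability is therefore $o(1)$, uniformly over all $n$-vertex graphs. ∎
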